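# A Short Proof of the Weak Oracle Property for Regularized Outcome Weighted Subgroup Identification

Claude

*Autonomous unpublished manuscript*

SUMMARY. Xu et al. (2015) identify subgroups with differential treatment effects by minimizing an outcome weighted logistic loss with LASSO and fused LASSO penalties. Their main theoretical result is the weak oracle property: with high probability, the estimator recovers the zero coefficients of the population minimizer and estimates the others consistently. We give a short proof for bounded nonnegative outcomes and sub-exponential covariates, under irrepresentable, curvature and growth conditions modeled on Fan and Lv (2011). The proof minimizes the criterion over a cube and tests the first-order condition at a single Newton point. It needs no fixed point theorem, preliminary $L_2$ bound or inverse sample Hessian, and its only concentration tool is Bernstein's inequality. When the sparsity and the inverse Hessian norm are bounded, it covers the whole range $n^{-1}\log p\to0$. The original conditions appear in a Web Appendix that was not available to us, so we formulate them here.

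KEY WORDS: Fused LASSO; Irrepresentable condition; Regularization; Subgroup; Variable selection; Weak oracle property.

## 1. Introduction

A rule for choosing between two treatments is easier to interpret when it depends on few patient characteristics. Outcome weighted learning (Zhao et al., 2012) estimates such a rule by weighted classification. Xu et al. (2015) combined it with sparsity penalties and supported the method with a weak oracle property in the sense of Fan and Lv (2011). The difficulty in proving this property is that the estimator solves nonlinear equations, which can be linearized only after the solution is known to be near its target.

Existing proofs locate the solution in two main ways. The first is topological. Fan and Lv (2011) solved the estimating equations in a cube by Miranda's theorem, and Ravikumar et al. (2011) applied Brouwer's theorem to a Newton map. The second begins with a separate $L_2$ bound for the estimator restricted to the true support, and then returns to the estimating equations (Ravikumar, Wainwright, and Lafferty, 2010; Lee, Sun, and Taylor, 2015; Li et al., 2015). The last two papers give the simplest general arguments we know. Their hypotheses concern the sample Hessian, and passing from population to sample conditions takes further perturbation lemmas, as in Ravikumar et al. (2010). For treatment selection, Shi, Song, and Lu (2016) proved a weak oracle property for a least squares estimator with a fixed design.

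In this article, we replace the localization step by one substitution. The criterion has a minimizer over a cube around the target. The Newton point computed from that minimizer lies in the same cube, and inserting it in the first-order condition shows that the two points coincide. The resulting identity gives both the $L_\infty$ bound and the recovery of zeros. The Newton step may use the population Hessian, so no random matrix has to be inverted. The fused penalty enters only through two constants.

Several ingredients are borrowed. The Newton map is that of Ravikumar et al. (2011). Testing a variational inequality at the image of its solution is a classical device (Kinderlehrer and Stampacchia, 1980). The check on the zero coordinates is the primal–dual witness argument (Wainwright, 2009). Obtaining uniform deviation bounds from a power series is due to Chi (2009a, 2009b). Our contribution is to combine these into a shorter proof.

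The main text of Xu et al. (2015) gives the setting and the conclusion of the theorem: bounded outcomes, logistic loss, categorical and continuous covariates with pairwise interactions, and $n^{-1}\log p\to0$. Its regularity conditions and proof are in their Web Appendix A, which we could not consult. We therefore use the analogues of the conditions of Fan and Lv (2011), in both population and sample form. We cannot certify that these match the Web Appendix term by term.

Section 2 sets up the estimator. Section 3 states the theorem, and Section 4 discusses its scope. Complete proofs are in the Appendix.

## 2. Subgroup Identification

We observe $n$ independent copies of $(Y,T,X)$. Here $Y$ is an outcome, $X\in\mathbb R^p$ is a covariate vector, and $T\in\{-1,1\}$ is a randomized treatment with $P(T=1\mid X)=\pi\in(0,1)$. Write

$$
W=\frac{Y}{\pi T+(1-T)/2},\qquad Z=TX .
$$

An optimal rule $\mathcal D$ minimizes $\mathrm E[W I\{T\ne\mathcal D(X)\}]$. Linear rules are motivated by Proposition 1 of Xu et al. (2015), which we include for completeness.

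PROPOSITION 1. *Suppose $\mathrm E(Y\mid T,X)=h(X,TX^\top\beta^\dagger)$, where $h(x,t)>h(x,-t)$ for $t>0$. Then $\operatorname{sign}(X^\top\beta^\dagger)$ is an optimal rule, and every optimal rule agrees with it almost surely on $\{X^\top\beta^\dagger\neq0\}$.*

Let $\phi(x)=\log(1+e^{-x})$, and let $\mathrm E_n$ denote the sample average. Define

$$
R(\beta)=\mathrm E\{W\phi(Z^\top\beta)\},\qquad L(\beta)=\mathrm E_n\{W\phi(Z^\top\beta)\}.
$$

The target $\tilde\beta$ is a minimizer of $R$, assumed to exist. The estimator $\hat\beta$ minimizes

$$
F(\beta)=L(\beta)+J(\beta),\qquad J(\beta)=\lambda_1\|\beta\|_1+\lambda_2\eta(\beta), \tag{1}
$$

where $\lambda_1>0$ and $\lambda_2\ge0$. The fused penalty $\eta$ sums $|\beta_j-\beta_k|$ over adjacent levels of ordinal covariates, so each coefficient occurs in at most two of its terms.

Let $S$ be the support of $\tilde\beta$, with size $s\ge1$, and let $N$ be its complement. Put

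$$
\lambda=\lambda_1+2\lambda_2,\qquad \mu=\lambda_1-2\lambda_2 .
$$

If no term of $\eta$ joins $S$ to $N$, we may instead take $\mu=\lambda_1$. In either case, the triangle inequality gives

$$
|J(\beta)-J(\beta^{\circ})|\le\lambda\|\beta-\beta^{\circ}\|_1,
\qquad
J(\beta)\ge J(\beta_S,0)+\mu\|\beta_N\|_1 . \tag{2}
$$

Apart from convexity, these are the only properties of the penalty that we use. The second is a form of weak decomposability (van de Geer, 2014).

## 3. Weak Oracle Property

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Define the $p\times s$ matrix

$$
H=\mathrm E\{W\phi''(Z^\top\tilde\beta)XX_S^\top\},
$$

with row blocks $H_S$ and $H_N$, and the cube

$$
B_r=\{\beta:\ \beta_N=0,\ \|\beta_S-\tilde\beta_S\|_\infty\le r\}.
$$

We use three conditions.

**(C1)** $0\le W\le M$, and $\mathrm E\exp(|X_j|/\sigma)\le2$ for every $j$.

**(C2)** $H_S$ is invertible, $\|H_S^{-1}\|_\infty\le b$, and $\|H_NH_S^{-1}\|_\infty\le\mu/\lambda-\kappa$ for some $\kappa>0$.

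**(C3)** For every $j$ and every $\beta\in B_{2b\lambda}$, the largest eigenvalue of $\mathrm E\{W|X_j\phi'''(Z^\top\beta)|X_SX_S^\top\}$ is at most $K$.

Condition (C1) allows dummy variables, sub-Gaussian covariates and all their pairwise products, because $|UV|\le(U^2+V^2)/2$. Nonnegative weights make (1) convex, as Xu et al. (2015) take it to be.

Conditions (C2) and (C3) are the analogues of (15)–(17) in Fan and Lv (2011). When $\lambda_2=o(\lambda_1)$, the last part of (C2) is the usual irrepresentable condition. Some condition of this kind is necessary for selection by an $L_1$ penalty (Zhao and Yu, 2006; Lee et al., 2015). Since $|\phi'''|\le1/6$, bounding the trace shows that (C1) always implies (C3) with $K=M\sigma^3s$.

THEOREM 1. *Assume (C1)–(C3), and put $\delta=\kappa\lambda/(72M\sigma)$. Suppose that*

$$
\delta\le1,\qquad 8Ksb^2\lambda\le\kappa,\qquad 4\sigma sb\lambda\log(2s/\delta^2)\le1 . \tag{3}
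$$

*Then, with probability at least $1-6p\,e^{-n\delta^2}$, the criterion (1) has a unique minimizer $\hat\beta$, and*

$$
\text{(a)}\quad\hat\beta_N=0,\qquad\qquad \text{(b)}\quad\|\hat\beta_S-\tilde\beta_S\|_\infty\le\tfrac32\,b\lambda .
$$

No lower bound on the nonzero coefficients is needed. If they all exceed $3b\lambda/2$ in absolute value, (b) also recovers their signs.

Now let $n,p\to\infty$ with $M,\sigma,\kappa$ fixed, and suppose that

$$
\lambda\to0,\qquad \log p=o(n\lambda^2),\qquad sb\lambda\{Kb+\log(s/\lambda)\}\to0 . \tag{4}
$$

Then (3) eventually holds, the probability in Theorem 1 tends to one, and $b\lambda\to0$. This is the weak oracle property. The following examples, both under (C1)–(C3), show the range of (4).

EXAMPLE 1. *Let $s$ and $b$ be bounded, so that $K$ may be taken bounded. Whenever $n^{-1}\log p\to0$, condition (4) holds for every $\lambda\to0$ with $(n^{-1}\log p)^{1/2}=o(\lambda)$. The estimation error is then $O(\lambda)$.*

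EXAMPLE 2. *Take the scaling of Fan and Lv (2011) for the $L_1$ penalty. For $0<\gamma\le1/2$ and $\alpha\le\min(1/2,\,2\gamma-\alpha_0)$, suppose that $K=O(1)$ and*

$$
s=O(n^{\alpha_0}),\quad \log p=O(n^{1-2\alpha}),\quad n^{-\alpha}\log^2n=o(\lambda),\quad b\lambda=o(n^{-\gamma}\log n).
$$

*Then (4) holds. With probability $1-o(n^{-1})$, we have $\hat\beta_N=0$ and an $L_\infty$ error that is $o(n^{-\gamma}\log n)$.*

The same proof handles conditions imposed on the sample, as in Fan and Lv (2011), and outcomes of either sign. In the latter case, (1) need not be convex or bounded below, so the conclusion is local.

PROPOSITION 2. *(i) Assume (C1) and the first two inequalities in (3). Let $\Omega$ be the event that (C2) and (C3) hold with $\mathrm E_n$ in place of $\mathrm E$. Then the conclusions of Theorem 1 hold with probability at least $P(\Omega)-6pe^{-n\delta^2}$.*

*(ii) In Theorem 1, replace $0\le W\le M$ by $|W|\le M$, and use $|W|$ in (C3). Then, with probability at least $1-6pe^{-n\delta^2}$, the criterion (1) has a local minimizer satisfying (a) and (b).*

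## 4. Conclusion and Discussion

The proof rests on one fact: on a small cube, the sample gradient is close to a linear map. Lemma 1 turns that fact into both parts of the weak oracle property, and Lemma 2 with Taylor's theorem establishes it. A fixed point theorem is unnecessary because the estimating equations come from a minimization problem. Compactness supplies a candidate, and positive definiteness makes it a fixed point of the Newton map.

Theorem 1 concerns the surrogate target $\tilde\beta$, as does the result of Xu et al. (2015). It does not assert that $\operatorname{sign}(X^\top\tilde\beta)$ is an optimal rule. Lemma 1 applies to any differentiable convex loss, whereas Lemma 2 uses the analyticity of the logistic loss. The randomization probability enters Theorem 1 only through $W$, so it may be a known function of $X$ as long as (C1) holds.

## Appendix: Proofs

### A.1. One Newton Step

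LEMMA 1. *Let $L$ be any differentiable convex function on $\mathbb R^p$, and let $J$ be convex and satisfy (2). Let $H$ be any $p\times s$ matrix with $H_S$ positive definite, $\|H_S^{-1}\|_\infty\le b$ and $\|H_NH_S^{-1}\|_\infty\le c$. Suppose that*

$$
\|\nabla L(\beta)-H(\beta_S-\tilde\beta_S)\|_\infty\le\varepsilon\qquad\text{for all }\beta\in B_r, \tag{5}
$$

*where $b(\lambda+\varepsilon)\le r$ and $c(\lambda+\varepsilon)+\varepsilon<\mu$. Then $F=L+J$ has a global minimizer in $B_{b(\lambda+\varepsilon)}$, and every global minimizer vanishes on $N$.*

*Proof.* Let $\bar\beta$ minimize $F$ over the compact set $B_r$. Write

$$
u=\bar\beta_S-\tilde\beta_S,\qquad g=\nabla L(\bar\beta)=Hu+e,\qquad \|e\|_\infty\le\varepsilon .
$$

By the first-order condition for a convex minimum (Rockafellar, 1970, Theorems 23.8 and 27.4), there is a subgradient $z$ of $J(\cdot,0)$ at $\bar\beta_S$ such that

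$$
(g_S+z)^\top(v-u)\ge0\qquad\text{whenever }\|v\|_\infty\le r. \tag{6}
$$

By (2), $\|z\|_\infty\le\lambda$. Hence the Newton point

$$
v=u-H_S^{-1}(g_S+z)=-H_S^{-1}(e_S+z)
$$

satisfies $\|v\|_\infty\le b(\lambda+\varepsilon)\le r$. For this $v$, inequality (6) reads $-(g_S+z)^\top H_S^{-1}(g_S+z)\ge0$. Therefore $g_S+z=0$ and $u=v$. It follows that $\bar\beta\in B_{b(\lambda+\varepsilon)}$, and that

$$
\|g_N\|_\infty=\|e_N-H_NH_S^{-1}(e_S+z)\|_\infty\le\varepsilon+c(\lambda+\varepsilon)<\mu . \tag{7}
$$

Finally, for any $\beta\in\mathbb R^p$, convexity and (2) give

$$
F(\beta)-F(\bar\beta)\ge g^\top(\beta-\bar\beta)+z^\top(\beta_S-\bar\beta_S)+\mu\|\beta_N\|_1\ge(\mu-\|g_N\|_\infty)\|\beta_N\|_1 .
$$

This proves both claims. ∎

### A.2. Deviation of the Gradient

We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10). If $\mathrm E|\xi|^q\le q!\,a^q$ for all integers $q\ge2$, then for $t>0$,

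$$
P\big[\,|(\mathrm E_n-\mathrm E)\xi|>a\{2(t/n)^{1/2}+t/n\}\big]\le2e^{-t}.
$$

Under (C1), $\mathrm E|X_j|^q\le q!\,\sigma^q$. Taking $t=\ell n\delta^2$, with $\ell\ge1$ and $0<\delta\le1$, we obtain

$$
P\{|(\mathrm E_n-\mathrm E)\xi|>3\ell M\sigma\delta\}\le2e^{-\ell n\delta^2}\qquad\text{whenever }|\xi|\le M|X_j| . \tag{8}
$$

LEMMA 2. *Assume (C1), where $|W|\le M$ suffices. Let $0<\delta\le1$ and $\tau=\sigma\log(2s/\delta^2)$, and let $r\ge0$ satisfy $\tau sr\le1/2$. With probability at least $1-6pe^{-n\delta^2}$,*

$$
\|\nabla L(\beta)-\nabla R(\beta)\|_\infty\le18M\sigma\delta\qquad\text{for all }\beta\in B_r .
$$

*Proof.* The $j$th coordinate of the difference is $(\mathrm E_n-\mathrm E)f$, where $f=WZ_j\phi'(Z^\top\beta)$. Let $A=\{\|X_S\|_\infty\le\tau\}$. Markov's inequality gives $P(A^c)\le2se^{-\tau/\sigma}=\delta^2$. Off $A$, we use the bound

$$
|f|I_{A^c}\le\xi_j^*:=M|X_j|I_{A^c},
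$$

where $\mathrm E\xi_j^*\le\sqrt2M\sigma\delta$ by the Cauchy–Schwarz inequality.

On $A$, we expand. In the strip $|\operatorname{Im}w|<3/2$, the number $e^w$ has positive real part, so $\phi'(w)=-1/(1+e^w)$ is analytic and bounded by one. By Cauchy's estimates, for real $\theta$ and $|x|\le1$,

$$
\phi'(\theta+x)=\sum_{m\ge0}a_m(\theta)x^m,\qquad |a_m(\theta)|\le1 .
$$

Put $u=\beta_S-\tilde\beta_S$, so that $\tau\|u\|_1\le1/2$. Taking $\theta=Z^\top\tilde\beta$ and $x=Z_S^\top u$ gives

$$
fI_A=\sum_{m\ge0}\ \sum_{k\in S^m}\Big(\prod_{i=1}^m\tau u_{k_i}\Big)\xi_{j,k},
\qquad
\xi_{j,k}=I_AWZ_j\,a_m(\theta)\prod_{i=1}^m\frac{Z_{k_i}}{\tau}.
$$

The variables $\xi_{j,k}$ do not depend on $\beta$ and are bounded by $M|X_j|$ in absolute value. The absolute values of the coefficients of degree $m$ sum to $(\tau\|u\|_1)^m\le2^{-m}$. In particular, the series can be integrated term by term.

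Apply (8) with $\ell=1$ to each $\xi_j^*$, and with $\ell=m+1$ to each of the at most $p^{m+1}$ variables $\xi_{j,k}$ of degree $m$. Set $\rho=pe^{-n\delta^2}$. We may assume $\rho\le1/2$, since otherwise there is nothing to prove. The probability that any of these bounds fails is at most $2\rho+2\sum_{m\ge0}\rho^{m+1}\le6\rho$. When none fails, we have, for all $j$ and all $\beta\in B_r$,

$$
|(\mathrm E_n-\mathrm E)f|\le3M\sigma\delta\sum_{m\ge0}\frac{m+1}{2^m}+(\mathrm E_n+\mathrm E)\xi_j^*\le(12+3+2\sqrt2)M\sigma\delta\le18M\sigma\delta. \qquad ∎
$$

### A.3. Proof of Theorem 1

Take $r=2b\lambda$. Condition (C1) permits differentiation under the expectation, and $\nabla R(\tilde\beta)=0$. For $\beta\in B_r$ and $u=\beta_S-\tilde\beta_S$, Taylor's theorem in each coordinate, together with (C3) and (3), gives

$$
\|\nabla R(\beta)-Hu\|_\infty\le\tfrac12K\|u\|_2^2\le2Ksb^2\lambda^2\le\kappa\lambda/4 . \tag{9}
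$$

By (3), Lemma 2 applies, and its bound is $18M\sigma\delta=\kappa\lambda/4$. On its event, (5) therefore holds with $\varepsilon=\kappa\lambda/2$.

The matrix $H_S$ is positive semidefinite and invertible, hence positive definite. Put $c=\mu/\lambda-\kappa$, so that $0\le c<1$ and $\kappa\le1$. Then

$$
b(\lambda+\varepsilon)\le\tfrac32b\lambda<r,\qquad c(\lambda+\varepsilon)+\varepsilon<c\lambda+2\varepsilon=\mu .
$$

Lemma 1 gives a minimizer satisfying (a) and (b).

For uniqueness, suppose two minimizers differ by $d\ne0$. Then $d_N=0$ by Lemma 1. Strict convexity of $\phi$ forces $W_iZ_i^\top d=0$ for every subject $i$, so $\nabla L$ is constant in the direction $d$. Rescale $d$ so that $\|d\|_\infty=r$, and compare (5) at $\tilde\beta+d$ and $\tilde\beta-d$. This gives $\|H_Sd_S\|_\infty\le\varepsilon$, and hence $r\le b\varepsilon$, a contradiction. ∎

### A.4. Remaining Statements

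*Proof of Proposition 1.* Given $X$, the denominator of $W$ cancels the treatment probability, so

$$
\mathrm E[WI\{T\ne\mathcal D(X)\}\mid X]=h\{X,-\mathcal D(X)X^\top\beta^\dagger\}.
$$

The choice $\mathcal D(X)=\operatorname{sign}(X^\top\beta^\dagger)$ minimizes this expression, and does so uniquely when $X^\top\beta^\dagger\ne0$. ∎

*Verification of Example 2.* For $k\in S$, we have $b\ge(H_S^{-1})_{kk}\ge1/H_{kk}\ge2/(M\sigma^2)$. The two bounds on $\lambda$ therefore force $\lambda\to0$ and $\alpha>\gamma$. Thus $\alpha_0\le2\gamma-\alpha<\gamma$, and

$$
sb\lambda\log(s/\lambda)=o(n^{\alpha_0-\gamma}\log^2n)\to0,\qquad
sb^2\lambda=\frac{s(b\lambda)^2}{\lambda}=o\Big(\frac{n^{-\alpha}\log^2n}{\lambda}\Big)\to0 .
$$

Finally, $n^{1-2\alpha}\log^4n=o(n\lambda^2)$, so $\log(np)=o(n\lambda^2)$. This gives (4) and the stated probability. ∎

*Proof of Proposition 2.* (i) Use the sample version of $H$. On $\Omega$, the Taylor bound (9) holds with $\nabla L(\beta)-\nabla L(\tilde\beta)$ in place of $\nabla R(\beta)$. Lemma 2 with $r=0$ gives $\|\nabla L(\tilde\beta)\|_\infty\le\kappa\lambda/4$. Thus (5) holds with the same $\varepsilon$, and the rest of the proof is unchanged.

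(ii) Lemma 2 and (9) remain valid. The matrix $H_S$ is still positive definite, being an invertible principal block of the Hessian of $R$ at a minimizer. Let $\bar\beta$ minimize $F$ over $B_r$, and put $g=\nabla L(\bar\beta)$. Taking directional derivatives shows that $\bar\beta$ also minimizes the convex function $g^\top\beta+J(\beta)$ over $B_r$. Hence (6) holds, and the argument through (7) is unchanged.

By continuity, (7) gives $\|\{\nabla L(\beta)\}_N\|_\infty<\mu$ near $\bar\beta$. Since $\|\bar\beta_S-\tilde\beta_S\|_\infty<r$, the mean value theorem and (2) yield $F(\beta)\ge F(\beta_S,0)\ge F(\bar\beta)$ for all $\beta$ near $\bar\beta$. ∎
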